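# WHAT DOES THE ACTOR LEARN FROM SELECTED TURNS? A SHARP THRESHOLD FOR DISPERSION BONUSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional Critic Guided Policy Optimization (DCGPO) samples $K$ candidate turns and executes the one whose return has the largest mean plus standard deviation. It trains the actor on these turns without importance correction, then deploys the actor alone. We determine when this actor becomes optimal, for tabular softmax policies with an exact critic and any constant step size. Among scores $Q+\beta\sigma^\alpha$, the critical exponent is $\alpha=2$. With a larger exponent, a small variance bonus, or no bonus, the actor converges almost surely in every finite deterministic environment. With a smaller exponent, including the standard deviation, every $\beta>0$ and $K\ge2$ admit a two-turn environment in which, with probability arbitrarily close to one, the optimal action is never executed. In the convergent regime with a unique optimal trajectory, the training policy has error $n^{-1+o(1)}$ after $n$ episodes, while the deployed actor has error $n^{-1/K+o(1)}$. Softmax selection at any fixed temperature removes both the failure and the slowdown.

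## 1 INTRODUCTION

A critic can improve an agent's training data by screening proposed actions before they reach the environment. DCGPO (Anonymous, 2026) screens turns with a distributional critic and adds a bonus for return dispersion, so that promising but unreliable turns receive more trials. The selector is discarded at evaluation. Its authors bound the local reweighting caused by selection, and support the transfer to the standalone actor by experiments.

Existing theory does not cover this transfer. On-policy softmax policy gradient converges almost surely at any constant step size (Mei et al., 2024; Robertson et al., 2025), because its sampling probabilities cannot decay fast enough to stop exploration. With a fixed behavior policy, the uncorrected update can converge to a suboptimal action (Arnal et al., 2025). Candidate selection falls under neither result. The behavior policy follows the actor, yet the lowest-ranked action, proposed with probability $p$, is executed with probability only $p^K$.

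We therefore ask which dispersion bonuses allow the standalone actor to become optimal. We study the sampled algorithm, started from a single initial context. We make three contributions:

- First, we prove almost-sure global convergence and logarithmic regret under uncorrected selection, for every $K$ and with ties allowed. When the optimal trajectory is unique, we find the exact last-iterate exponent.
- Second, we show that our condition on the bonus is necessary, apart from one boundary value. With DCGPO's default $K$, $\beta$ and $\gamma$, failure has positive probability from the uniform policy.
- Third, we show that categorical projection creates failures even without ties. We also show that reward noise can prevent mean-greedy selection from converging once $K\ge3$.

## 2 PRELIMINARIES

**Turn-Level MDP.** Contexts are interaction histories and form a finite tree with root $x_0$. An action $a\in\mathcal A(x)$ leads deterministically to the context $xa$. The last turn $T-1$ pays a deterministic reward $r\in[0,1]$, so the return at turn $t$ is $\gamma^{T-1-t}r$, with $\gamma\in(0,1]$. We write $Q^*$ and $V^*$ for the optimal values.

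**Candidate Selection.** In episode $n$ the actor is $\pi_n(a\mid x)\propto\exp\theta_n(x,a)$, with arbitrary finite initial logits. At each turn it proposes $K$ independent candidates, which receive the scores
$$U_n(x,a)=Q_n(x,a)+\beta\,\sigma_n(x,a)^\alpha,\qquad \beta\ge0,\ \alpha>0. \tag{1}$$
*Hard selection* executes the first candidate of maximal score. *Soft selection* chooses a candidate with probability proportional to $\exp(U_n/T_{\rm sel})$, for a fixed $T_{\rm sel}>0$. DCGPO uses hard selection with $\alpha=1$.

Let $\mu_n$ be the resulting behavior policy. The critic is exact: $Q_n$ and $\sigma_n$ are the mean and standard deviation of the return when play continues under $\mu_n$, and $V_n=V^{\mu_n}$. These objects are defined recursively from the leaves.

At a fixed context, both selectors satisfy
$$\pi(B)^K\le\mu(B)\le K\pi(B)\quad\text{for every set of actions }B. \tag{2}$$
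Soft selection also satisfies $\mu\ge e^{-(1+\beta)/T_{\rm sel}}\pi$. Under hard selection, the set $D=\{a':U(a')\le U(a)\}$ satisfies
$$\mu(D)=\pi(D)^K,\qquad \mu(a)\le K\pi(a)\pi(D)^{K-1}. \tag{3}$$

**Policy Update.** After episode $n$, each executed pair $(x,a)$ produces the update
$$\theta_{n+1}(x,\cdot)=\theta_n(x,\cdot)+\eta\,\big(\hat G-V_n(x)\big)\big(\mathbf 1_a-\pi_n(\cdot\mid x)\big). \tag{4}$$
Here $\eta>0$ is any constant, and $\hat G$ is the $\lambda$-return built from $V_n$, for any $\lambda\in[0,1]$. Thus
$$0\le\hat G\le Q^*(x,a),\qquad \mathbb E[\hat G\mid x,a]=Q_n(x,a). \tag{5}$$
Equation (4) is the first gradient step on DCGPO's surrogate, where clipping is inactive. We omit its normalizations and its KL penalty.

## 3 A PRELIMINARY STUDY OF UNRELIABLE DUPLICATES

**Setup.** Fix $w\in(0,1)$ and let $v=\gamma w$. Consider a two-turn environment with three kinds of first action.

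- The *habit* $h$ is followed by a forced action with reward $w$.
- Each *duplicate* $d_1,\dots,d_u$ is followed by a choice between rewards $w$ and $0$.
- The *best action* $b$ is followed by a choice among $M$ actions. One pays $1$ and the others pay $0$.

A duplicate whose continuation fails with probability $f$ has score
$$v-vf+\beta v^\alpha\big(f(1-f)\big)^{\alpha/2}. \tag{6}$$
For $\alpha<2$, $\beta>0$ and small $f$, this exceeds $v$. An unreliable copy of the habit then outranks the habit itself, while for large $M$ the untrained action $b$ ranks last.

**Observations and Motivation.** The following count is heuristic; Appendix C gives the proof. Failures of the duplicates raise the habit's logit, say to $s\log n$. The update conserves the sum of the logits, so each duplicate has logit $-(s/u)\log n$ and is executed $N\approx n^{1-s-s/u}$ times.

Those executions reduce its failure rate to about $1/N$, which requires a second-turn logit gap of $(\log N)/K$. The failures that create this gap lower its first-turn logit by $\gamma(\log N)/(2K)$. Equating the two expressions for that logit gives $s=u/(u+1+2K/\gamma)$.

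Action $b$ is executed with probability about $n^{-Ks}$, which is summable when
$$(K-1)u>1+2K/\gamma. \tag{7}$$
Exploration can thus stop even though the duplicates' bonuses tend to zero.

## 4 MAIN RESULTS

### 4.1 Convergence of the Standalone Actor

Call the bonus *mild* if $\beta=0$, or $\alpha>2$, or $\alpha=2$ and $\beta\gamma<1$. To interpret this condition, let $\ell=Q^*(x,a)-Q_n(x,a)$. The return lies in $[0,Q^*(x,a)]$, and it is deterministic unless $Q^*(x,a)\le\gamma$. Its second moment about $Q^*(x,a)$ therefore gives
$$\sigma_n(x,a)^2\le\gamma\ell. \tag{8}$$
For small $\ell$, a mild bonus is at most $\kappa\ell$ for a fixed $\kappa<1$. It cannot lift a nearly trained action above its best outcome.

**Theorem 1 (Global Convergence and Exact Exponent)** *Let $K\ge1$, and suppose one of the following holds:*

- *(a) selection is hard and the bonus is mild;*
- *(b) selection is hard and, at each context, the values $Q^*(x,a)$ are distinct;*
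- *(c) selection is soft, or $K=1$.*

*Then, almost surely, every trajectory is executed infinitely often, $V^{\pi_n}(x_0)\to V^*(x_0)$, and*
$$\sum_{j<n}\big(V^*(x_0)-V^{\mu_j}(x_0)\big)=O(\log n).$$
*If there are at least two trajectories and exactly one is optimal, then almost surely*
$$V^*(x_0)-V^{\mu_n}(x_0)=n^{-1+o(1)},\qquad V^*(x_0)-V^{\pi_n}(x_0)=n^{-1/k+o(1)},$$
*where $k=K$ for hard selection and $k=1$ for soft selection.*

The proof is in Appendix B. Hard selection eventually hides an actor's mistake unless all $K$ candidates are mistaken, and this slows its removal. Soft selection keeps the exponent $1$ for every bonus, without importance weights.

### 4.2 Permanent Loss of Exploration

Initialize the environment of Section 3 as follows. The root logits are $L\ge0$ for $h$ and $0$ for the other actions. After each duplicate, the rewarding action leads by a logit gap $y_0\ge0$. After $b$, the policy is uniform.

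**Theorem 2 (Starvation of the Optimal Action)** *Use hard selection with $K\ge2$. Suppose that either $\alpha<2$ and $\beta>0$, or $\alpha=2$ and $\beta\gamma w>1$. Let $u$ satisfy (7). There are $M$ and $y_0$ such that, for every $\eta>0$, the event that $b$ is never executed*

- *has positive probability for every $L\ge0$, and*
- *has probability tending to one as $L\to\infty$.*

*On this event, $V^{\pi_n}(x_0)\le wV^*(x_0)$ for all $n$. If $\alpha=1$ and $\beta^2(2^K-1)>1$, one can take $y_0=0$, so that $L=0$ is the uniform policy.*

For $\alpha<2$, the retained fraction $w$ can be arbitrarily small. For DCGPO's defaults $K=3$, $\beta=1$ and $\gamma=0.95$, four duplicates suffice. When $\gamma<1$, binary rewards also suffice: a reward $w=\gamma^j$ can be replaced by $j$ forced turns and a reward of $1$.

Combining the two theorems gives the threshold.

**Corollary 1 (Sharp Threshold)** *Use hard selection with $K\ge2$, and exclude the boundary case $\alpha=2$, $\beta\gamma=1$. The actor's value converges almost surely to the optimum, in every environment of Section 2 and from every initialization, if and only if the bonus is mild.*

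## 5 ABLATIONS OF THE ASSUMPTIONS

**Categorical projection.** By Theorem 1(b), an exact critic needs ties in order to fail. A categorical critic does not. Let $\Phi$ be the mean-preserving projection that splits each return between its two neighboring atoms (Bellemare et al., 2017).

**Proposition 1 (Starvation without Ties)** *Use hard selection with $K\ge2$, $\alpha=1$ and $\beta>0$. Compute $\sigma_n$ after projecting the return law by $\Phi$ onto $\{0,1/J,\dots,1\}$, where $1/J<\gamma$. There is an environment with distinct values $Q^*(x,a)$ at each context and with $V^*(x_0)=\gamma$ in which, from the uniform policy, $\sup_nV^{\pi_n}(x_0)\le1/J$ with positive probability.*

**Reward noise.** Theorem 1(a) needs determinism, even when the selector ranks actions perfectly.

**Proposition 2 (Two Candidates versus Three)** *Consider one turn and two actions with Bernoulli rewards of means $0<r_2<r_1<1$. Use (4) with the observed reward as $\hat G$, hard selection, and $\beta=0$. If $K\le2$, then $\pi_n(1)\to1$ almost surely. If $K\ge3$, then $\liminf_n\pi_n(1)=0$ almost surely.*

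The proofs are in Appendices C.3 and D.

## 6 CONCLUSIONS

Uncorrected hard selection teaches the actor an optimal policy in deterministic environments when the bonus is mild. A standard-deviation bonus is never mild, and it can end the exploration it was meant to encourage. A small variance bonus restores convergence. Soft selection restores both convergence and the exponent $1$.

**Scope and Limitations.** The results are asymptotic, and the constants in Theorem 1 depend on the sample path. We do not treat shared parameters, learned critics, advantage whitening or KL regularization. The results therefore do not contradict DCGPO's measured gains over 200 updates. The boundary case $\alpha=2$, $\beta\gamma=1$ remains open.

## A RELATED WORK

**On-policy softmax methods.** Agarwal et al. (2021) and Mei et al. (2020) analyze exact gradients. For sampled gradients and arbitrary constant steps, Mei et al. (2024) prove convergence in bandits without ties, and Robertson et al. (2025) treat finite-horizon MDPs. Liu et al. (2026) obtain almost-sure logarithmic regret with value baselines in bandits. These works concern $K=1$. From them we borrow the decomposition into drift and noise, the separation of finitely and infinitely sampled actions, and backward induction. Conservation of the logit sum is also standard. Their exploration arguments use that an action is sampled with its policy probability. Lemmas 3 and 4 replace that property.

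**Off-policy updates and selection.** Arnal et al. (2025) identify the limit of the uncorrected expected update for a fixed behavior policy, and Wang et al. (2026) study rollouts from stale copies of the actor. Chung et al. (2021) and Mei et al. (2021) exhibit premature commitment under aggressive updates such as natural gradients. In Theorem 2 the update is the ordinary softmax gradient, and the selector causes the commitment. Georgakopoulos et al. (2019) study choice among sampled steps with a fixed proposal. Max@K methods (Takashiro et al., 2026) differentiate a best-of-$K$ objective, whereas (4) uses only the executed candidate.

## B CONVERGENCE UNDER UNCORRECTED SELECTION

### B.1 Notation and Induction Hypothesis

We use a standard exponential martingale bound (cf. Freedman, 1975).

**Lemma 1 (Uniform Noise Bound)** *Let $m_n$ be a martingale with $m_0=0$, increments bounded in absolute value by $c$, and predictable variation $\langle m\rangle_n$. For $0<\nu\le1/c$ and $z>0$,*
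$$\Pr\big(\exists n:\ |m_n|\ge\nu\langle m\rangle_n+z\big)\le2e^{-\nu z}.$$
*Consequently, almost surely, $\sup_n(|m_n|-\nu\langle m\rangle_n)<\infty$ for every $\nu>0$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\nu m_n-\nu^2\langle m\rangle_n)$ are supermartingales. Apply Ville's inequality, and let $z\to\infty$ for each rational $\nu\le1/c$. □

Let $\omega_n(x)$ be the probability that $\mu_n$ reaches $x$, and define the local clock $t_n(x)=1+\sum_{j<n}\omega_j(x)$. By (5), $\theta_n=\theta_0+\phi_n+m_n$, where each $m_n(x,a)$ is a martingale with increments at most $2\eta$ in absolute value, and
$$\phi_n(x,a)=\eta\sum_{j<n}\omega_j(x)\,\mu_j(a\mid x)\big(Q_j(x,a)-V_j(x)\big). \tag{9}$$
Fix a sample path on which the last assertion of Lemma 1 holds for all these martingales. In this appendix, the positive constants $c,C$ may depend on the path and may change between lines.

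**Proposition 3 (Learning at One Context)** *Let $x$ be nonterminal, with optimal action set $\mathcal A^*$. If $t_n(x)\to\infty$, then:*

- *(i) $t_n(xa)\to\infty$ for every action $a$;*
- *(ii) $\pi_n(\mathcal A^*\mid x)\to1$ and $V_n(x)\to V^*(x)$;*
- *(iii) $\sum_{j<n}\omega_j(x)(V^*(x)-V_j(x))=O(\log t_n(x))$.*

We argue by induction from the leaves. Fix $x$ with $t_n(x)\to\infty$, and assume the proposition for its nonterminal successors. We suppress $x$, and sometimes $n$. Write
$$\Sigma_n[f]=\sum_{j<n}\omega_jf_j,\qquad q_a=Q^*(x,a),\qquad \ell_n(a)=q_a-Q_n(a).$$
A bar denotes an average over $a\sim\mu_n$. Let $I=\{a:\Sigma_\infty[\mu(a)]=\infty\}$, and let $F$ be its complement.

We have $t_n(xa)=1+\Sigma_n[\mu(a)]\le t_n$. Moreover, $\ell_n(a)$ is $0$ if $xa$ is terminal and $\gamma(V^*(xa)-V_n(xa))$ otherwise. The induction hypothesis and (8) give
$$\ell_n(a)\to0\ \text{ and }\ U_n(a)\to q_a\quad(a\in I),\qquad \Sigma_n[\bar\ell]=O(\log t_n). \tag{10}$$
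Actions in $F$ contribute only a constant to the last sum.

Summing (9) over a set $B$ of actions gives
$$\phi_{n+1}(B)-\phi_n(B)=\eta\omega_n\sum_{a\in B,\ a'\notin B}\mu(a)\mu(a')\big(Q(a)-Q(a')\big). \tag{11}$$
In particular, $\sum_a\phi_n(a)=0$. Finally, using the maximum norm, define
$$s_n(a)=\mu_n\{a':q_{a'}\ne q_a\},\qquad H_n=\log t_n+\Sigma_n[\bar s+\bar\ell],\qquad \xi_n=\max_{j\le n}\|\theta_j-\phi_j\|.$$

### B.2 From Logit Drift to Exploration

**Lemma 2 (Scale of Noise and Drift)** *We have $\xi_n=o(H_n)$. For some $C_0$ and all large $n$, $H_n\le C_0(\|\phi_n\|+\log t_n)$.*

*Proof.* Let $\Delta$ be the smallest positive difference among the $q_a$, or $1$ if there is none. Then $\Delta^2\bar s/2\le\operatorname{Var}_\mu(q)\le\bar s/2$. By (5),
$$\operatorname{Var}(\hat G\mid x)\le2\operatorname{Var}_\mu(q)+2\,\mathbb E[(q_a-\hat G)^2\mid x]\le\bar s+2\bar\ell.$$
Hence $\langle m(a)\rangle_n\le2\eta^2H_n$. Since $H_n$ increases to infinity, Lemma 1 gives the first claim. For the second, observe that
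$$\sum_aq_a\mu(a)(Q(a)-V)=\operatorname{Cov}_\mu(q,q-\ell)\ge\Delta^2\bar s/2-\bar\ell.$$
Therefore $\eta\Delta^2\Sigma_n[\bar s]/2\le\sum_aq_a\phi_n(a)+\eta\Sigma_n[\bar\ell]$. Now use (10). □

The next lemma excludes the mechanism of Section 3. It is the only step that uses mildness or distinct values.

**Lemma 3 (Negative Drift of Rare Actions)** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all large $n$. If $a\in I$ and $\pi(a)\le\min\{\pi(B),\pi(B^c)\}$, then*
$$\mu(a)(V-Q(a))\le C_\varepsilon\,\mu(B)\mu(B^c)+\varepsilon\big(\bar s+\bar\ell+\mu(F)\big).$$

*Proof.* We use $V-Q(a)\le1$ and $\min\{\mu(B),\mu(B^c)\}\le2\mu(B)\mu(B^c)$. In case (c), $\mu(a)\le K\pi(a)\le C\min\{\mu(B),\mu(B^c)\}$, which suffices.

For hard selection, take $D$ as in (3) and fix $\Lambda>0$. If $\pi(D)\le\Lambda\pi(a)$, then (2) and (3) give
$$\mu(a)\le\pi(D)^K\le2\Lambda^K\mu(B)\mu(B^c).$$

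Otherwise, (3) gives $\mu(a)\le(K/\Lambda)\mu(D)$. Take $a'\in D\cap I$. Since $V\le q_{a'}+s(a')$,
$$V-Q(a)\le s(a')+q_{a'}-q_a+\ell(a).$$
For large $n$, (10) forces $q_{a'}\le q_a$. If this inequality is strict, then $q_{a'}-q_a+\ell(a)\le0$ for large $n$. Suppose instead that $q_{a'}=q_a$. In case (b) this means $a'=a$, and we set $\kappa=0$. In case (a), mildness gives
$$q_a-\ell(a')\le U(a')\le U(a)\le q_a-(1-\kappa)\ell(a).$$
In all cases, $V-Q(a)\le(s(a')+\ell(a'))/(1-\kappa)$. Summing over $a'\in D$ with weights $\mu(a')$ yields
$$\mu(D)(V-Q(a))^+\le(\bar s+\bar\ell)/(1-\kappa)+\mu(F).$$
Choose $\Lambda=K/(\varepsilon(1-\kappa))$. □

**Lemma 4 (Both Sides of Every Partition Are Explored)** *For a nonempty proper subset $B$ of actions, let $W_n=\Sigma_n[\mu(B)\mu(B^c)]$. Then $W_n\ge cH_n$ for all large $n$.*

*Proof.* By (11), $|\phi_j(B)|=|\phi_j(B^c)|\le\eta W_n$ for $j\le n$. Each of $B$ and $B^c$ thus contains an action whose logit at time $j$ is at least $-\eta W_n-\xi_n$. Consequently,
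$$\phi_j(a)<-\eta W_n-2\xi_n\quad\Longrightarrow\quad\pi_j(a)\le\min\{\pi_j(B),\pi_j(B^c)\}.$$

For $a\in I$, let $j_0\le n$ be the last index with $\phi_{j_0}(a)\ge-\eta W_n-2\xi_n$. It exists because $\phi_0=0$. Sum Lemma 3 over $j_0<j<n$. Step $j_0$, and the finitely many steps before that lemma applies, cost at most $\eta$ each. Since $\Sigma_\infty[\mu(F)]<\infty$,
$$\phi_n(a)\ge-\eta(1+C_\varepsilon)W_n-2\xi_n-\eta\varepsilon H_n-O(1).$$
For $a\in F$, the sequence $\phi_n(a)$ is bounded. The coordinates of $\phi_n$ sum to zero, and $\xi_n=o(H_n)$. After rescaling $\varepsilon$, we obtain for every $\varepsilon>0$ and all large $n$
$$\|\theta_n\|\le\|\phi_n\|+\xi_n\le C'_\varepsilon W_n+\varepsilon H_n.$$
Take $\varepsilon=1/(8KC_0)$. Together with Lemma 2, this gives
$$H_n\le CW_n+2C_0\log t_n,\qquad \|\theta_n\|\le CW_n+\frac{\log t_n}{4K}. \tag{12}$$

Every action has probability at least $e^{-2\|\theta_n\|}/|\mathcal A|$ under $\pi_n$. By (2) and (12), $\mu(B)\mu(B^c)\ge ce^{-C'W_n}t_n^{-1/2}$ for some $C'>0$. Therefore
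$$e^{C'W_{n+1}}-e^{C'W_n}\ge c\,\omega_nt_n^{-1/2}\ge c\big(\sqrt{t_{n+1}}-\sqrt{t_n}\big).$$
Summing gives $W_n\ge c\log t_n$. The first bound in (12) completes the proof. □

### B.3 From Exploration to Convergence

*Proof of Proposition 3.* Lemma 4 with $B=\{a\}$ proves (i), which is trivial if there is only one action. Thus $F$ is empty. If all actions are optimal, then $V^*-V=\bar\ell$, and (10) proves (ii) and (iii).

Otherwise, let $\mathcal A^-=\mathcal A\setminus\mathcal A^*$ and $p_n=\pi_n(\mathcal A^-)$, and define $W_n$ using $B=\mathcal A^*$. By (10), for large $n$ each optimal action exceeds each suboptimal action by at least $\Delta/2$, in both $Q$ and $U$. For either selector it follows that
$$\mu(\mathcal A^*)\ge c\,\pi(\mathcal A^*),\qquad \mu(\mathcal A^-)\asymp p_n^k. \tag{13}$$
By (11), $\phi_n(\mathcal A^*)\ge\eta\Delta W_n/2-O(1)$. Lemmas 2 and 4 now give, for large $n$,
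$$\max_{a\in\mathcal A^*}\theta_n(a)\ge cH_n. \tag{14}$$

We next show that $\Psi_n=\sum_{a\in\mathcal A^-}\phi_n(a)^+$ is bounded. Let $P=\{a\in\mathcal A^-:\phi_{n+1}(a)>0\}$ and $P'=\mathcal A^-\setminus P$. Actions in $P'$ satisfy $\theta_n(a)\le\eta+\xi_n=o(H_n)$. By (2), (13) and (14), $\mu(P')=o(\mu(\mathcal A^*))$. Hence, for large $n$, (11) gives
$$\Psi_{n+1}-\Psi_n\le\phi_{n+1}(P)-\phi_n(P)\le\eta\omega_n\mu(P)\Big(\mu(P')-\frac\Delta2\mu(\mathcal A^*)\Big)\le0.$$
All suboptimal logits are therefore at most $o(H_n)$. With (14), this gives $p_n\le e^{-cH_n}$ for large $n$. Since $V^*-V\le\mu(\mathcal A^-)+\bar\ell$, part (ii) follows.

Finally, $H_n\ge\Sigma_n[\bar s]\ge W_n$, so $W_{n+1}-W_n\le K\omega_ne^{-cW_n}$ for large $n$. The increments of $e^{cW_n}$ are thus $O(\omega_n)$, and $W_n=O(\log t_n)$. Eventually $V^*-V\le2\mu(\mathcal A^*)\mu(\mathcal A^-)+\bar\ell$, which proves (iii). □

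*Proof of Theorem 1.* The root has clock $n+1$. By Proposition 3, every clock diverges, the actor becomes optimal at every context, and the regret is $O(\log n)$. The conditional Borel–Cantelli lemma shows that every leaf is reached infinitely often.

For the rates, consider a context with at least two actions and a unique optimal action $a^*$. Lemma 4 and the preceding proof give $H_n=O(\log t_n)$, so $\xi_n=o(\log t_n)$. Set $y_n=\phi_n(a^*)-\max_{a\ne a^*}\phi_n(a)$. Then $p_n=e^{-y_n}t_n^{o(1)}$.

Eventually every $\phi_n(a)$ with $a\ne a^*$ decreases, and their total decrease equals the increase of $\phi_n(a^*)$. The increment of $y_n$ thus lies between one and two times that increase. By (11) and (13), $y_{n+1}-y_n\asymp\omega_np_n^k$, whence
$$e^{ky_{n+1}}-e^{ky_n}=\omega_nt_n^{o(1)}.$$
Summing gives $e^{ky_n}=t_n^{1+o(1)}$. Therefore $p_n=t_n^{-1/k+o(1)}$ and $\mu_n(\mathcal A^-)=t_n^{-1+o(1)}$.

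Along the unique optimal trajectory, $\omega_n\to1$ and $t_n\sim n$. The loss of any policy is within constant factors of its probability of leaving that trajectory. Both rates follow. □

## C STARVATION OF THE OPTIMAL ACTION

We prove Theorem 2 in Appendices C.1 and C.2.

### C.1 The Ranking Persists

Let $y_n(d)$ be the logit gap after duplicate $d$. Final actions have zero dispersion, so the continuation fails with probability $f_n(d)=(1+e^{y_n(d)})^{-K}$. A success has positive advantage and a failure has negative advantage. Both outcomes increase $y_n(d)$, by at most $2\eta$.

Choose $y_0\ge0$ so that (6) exceeds $v$ for all $0<f\le(1+e^{y_0})^{-K}$. Either hypothesis of Theorem 2 allows this. For $\alpha=1$ the requirement is $f<\beta^2/(1+\beta^2)$, so $y_0=0$ works when $\beta^2(2^K-1)>1$.

Let $\tau$ be the index of the first episode that executes $b$. For $n\le\tau$, the policy after $b$ is uniform, so $\sigma_n(b)^2\le Q_n(b)\le K/M$. Choose $M$ with $K/M+\beta(K/M)^{\alpha/2}\le v/2$. Then
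$$U_n(d_i)>U_n(h)=v>U_n(b)\qquad(n\le\tau).$$
If $\tau=\infty$, each root action has value at most $v$ under every $\pi_n$. As $V^*(x_0)=\gamma$, this proves the value bound in Theorem 2.

### C.2 Bounding the Total Probability of a Trial

For $n\le\tau$, let $\rho_n=v-V_n(x_0)\ge0$, and define
$$R_n(a)=\eta\sum_{j<n}\mu_j(a)(v-Q_j(a)),\qquad R_n=\sum_aR_n(a)=\eta\sum_{j<n}\rho_j.$$
All summands are nonnegative, and $R_n(h)=0$. The root drift (9) becomes
$$\phi_n(a)=\eta\sum_{j<n}\mu_j(a)\rho_j-R_n(a). \tag{15}$$

**Noise.** For $a\ne b$, (5) gives $\mathbb E[(v-\hat G)^2\mid a]\le v-Q_n(a)$. For $b$, this expectation is at most $1\le(2/v)(v-Q_n(b))$. Each root martingale thus has predictable variation at most $(2\eta/v)R_n$.

The expected increment of $y_n(d)$ is $2\eta\mu_n(d)wf_n(d)(1-f_n(d))$, so its cumulative drift is at most $(2/\gamma)R_n(d)$. Its increments lie in $[0,2\eta]$, so its predictable variation is at most $(4\eta/\gamma)R_n$.

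By (7), we can fix $\varepsilon\in(0,1/4)$ with
$$\zeta:=K-1-\frac{1+2K/\gamma}{u}-(5K+2)\varepsilon>0.$$
Fix $\delta>0$. By Lemma 1, there is an event $E$ of probability at least $1-\delta$ on which all these martingales have absolute value at most $\varepsilon R_n+C_1$ for all $n\le\tau$. The constant $C_1$, and all constants below, are deterministic and independent of $L$. We work on $E$.

**The habit keeps its lead.** Suppose that $n\le\tau$ and $\pi_j(h)^K\ge1-\varepsilon$ for all $j<n$. By (2) and (15), $(1-\varepsilon)R_n\le\phi_n(h)\le R_n$, and $-R_n(a)\le\phi_n(a)\le\varepsilon R_n$ for $a\ne h$. Hence
$$L+(1-4\varepsilon)R_n-2C_1\le\theta_n(h)-\theta_n(a)\le L+(1+2\varepsilon)R_n+R_n(a)+2C_1. \tag{16}$$
For $L$ sufficiently large, independently of $n$, the left inequality implies $\pi_n(h)^K\ge1-\varepsilon$. By induction, this bound and (16) hold for all $n\le\tau$. Since $b$ ranks last,
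$$\mu_n(b)=\pi_n(b)^K\le C\exp\big(-KL-K(1-4\varepsilon)R_n\big). \tag{17}$$

**Some duplicate keeps failing.** At time $n$, choose a duplicate $d$ with $R_n(d)\le R_n/u$. It outranks $h$, so (16) gives
$$\mu_n(d)\ge\pi_n(d)\pi_n(h)^{K-1}\ge c\exp\big(-L-(1+2\varepsilon+1/u)R_n\big).$$
Also $0\le y_n(d)\le y_0+C_1+(2/(\gamma u)+\varepsilon)R_n$ and $f_n(d)\ge2^{-K}e^{-Ky_n(d)}$. Thus
$$\rho_n\ge v\mu_n(d)f_n(d)\ge c\exp\Big(-L-\Big[1+\frac{1+2K/\gamma}{u}+(K+2)\varepsilon\Big]R_n\Big). \tag{18}$$

**Summation.** Dividing (17) by (18) gives
$$\mu_n(b)\le Ce^{-(K-1)L}e^{-\zeta R_n}\,\eta\rho_n.$$
Here $\eta\rho_n\in[0,\eta]$ is the increment of $R_n$. Comparison with $\int_0^\infty e^{-\zeta r}\,dr$ yields, on $E$,
$$\sum_{n\le\tau}\mu_n(b)\le z_L:=Ce^{-(K-1)L}e^{\zeta\eta}/\zeta.$$
The event $E_n=\{\tau\ge n,\ \sum_{j\le n}\mu_j(b)\le z_L\}$ is determined before episode $n$. Therefore
$$\Pr(E\cap\{\tau<\infty\})\le\sum_n\Pr(E_n\cap\{\tau=n\})=\mathbb E\sum_n\mathbf 1_{E_n}\mu_n(b)\le z_L.$$
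Thus $\limsup_{L\to\infty}\Pr(\tau<\infty)\le\delta$. Since $\delta$ was arbitrary, $\Pr(\tau=\infty)\to1$.

**Arbitrary initial lead.** Any finite run of episodes that execute $h$ has positive probability. Such a run leaves the second-turn logits unchanged and keeps the other root logits equal. Each episode increases the lead of $h$ by a positive continuous function of that lead, so long runs make the lead arbitrarily large. Adding a constant to all root logits does not affect the policies. The Markov property now gives $\Pr(\tau=\infty)>0$ for every $L\ge0$. This proves Theorem 2. □

### C.3 Proof of Proposition 1

Set $v=1/J$ and choose $u$ with $(K-1)u>1$. Let $h$ and $d_i$ end the episode immediately, with rewards $v$ and $v-\epsilon_i$, where the $\epsilon_i>0$ are distinct. The projected variances are $0$ and $\epsilon_i(v-\epsilon_i)$. For sufficiently small $\epsilon_i$, every $d_i$ outranks $h$.

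After $b$, let one reward be $1$, and let the other $M-1$ rewards be distinct numbers in $[0,1/M]$. For $n\le\tau$, we have $\sigma_n(b)^2\le Q_n(b)\le(K+1)/M$, because $\Phi$ preserves means and has support in $[0,1]$. Thus $U_n(b)\le v/2$ for large $M$.

Appendix C.2 now applies with the constant $\epsilon_i$ in place of $vf_n(d_i)$, and without the variables $y_n(d)$. The term $2K/\gamma$ disappears from (18) and from $\zeta$, which is positive for small $\varepsilon$. Taking $L=0$ proves the claim. □

## D GREEDY SELECTION WITH NOISY REWARDS

*Proof of Proposition 2.* Let $y=\theta(1)-\theta(2)$ and $p=\pi(2)=(1+e^y)^{-1}$, so that $\mu(2)=p^K$. The increment $X$ of $y$ is $2\eta p(\hat G-V)$ after action 1 and $-2\eta(1-p)(\hat G-V)$ after action 2. Its conditional mean is
$$\mathbb E[X\mid y]=2\eta(r_1-r_2)\mu(1)\mu(2).$$
We always have $|\hat G-V|\ge c_0:=\min\{r_2,1-r_1\}$. Hence $y_n$ cannot converge to a finite limit.

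Suppose $K\le2$. Then $p^2\le\mu(2)$ and $(1-p)^2\le\mu(1)$, so $\mathbb E[X^2\mid y]\le8\eta^2\mu(1)\mu(2)$. The predictable variation is thus at most a constant times the cumulative drift. If that drift were finite, $y_n$ would converge to a finite limit. It is therefore infinite almost surely, and Lemma 1 gives $y_n\to\infty$.

Suppose $K\ge3$. We use a Lyapunov argument in the style of Lamperti (1960). Let $\psi(y)=y-\Gamma e^{-y}$ with $\Gamma\ge1$. For $y\ge\log\Gamma$, we have $\psi'(y)\le2$ and $\mathbb E[X^2\mid y]\ge2\eta^2c_0^2p^2$. Since $|X|\le2\eta$, Taylor's theorem gives
$$\mathbb E[\psi(y+X)-\psi(y)\mid y]\le4\eta p^K-\Gamma\eta^2c_0^2e^{-2\eta}e^{-y}p^2.$$
Because $p^K\le e^{-y}p^2$, the right side is nonpositive for large $\Gamma$.

Start at any time with $y_n\ge\log\Gamma$, and stop when $y_n$ falls below this level. The stopped process $\psi(y_n)$ is a supermartingale bounded below, so it converges. Since $y_n$ has no finite limit, stopping occurs almost surely. Thus $y_n<\log\Gamma$ infinitely often.

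Fix $z>0$. On $[-z,\log\Gamma]$, the outcome "action 1 with reward 0" has probability bounded away from zero, and it decreases $y$ by an amount bounded away from zero. From any point below $\log\Gamma$, the process therefore passes below $-z$ within a bounded number of steps, with probability bounded away from zero. By conditional Borel–Cantelli, this happens infinitely often. Hence $\liminf_ny_n=-\infty$. □
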